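\documentclass{article}

\usepackage[authoryear,square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\title{A Short Proof that the $N$-Dip Vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
The $N$-dip $D_N(F_n)$ is the uniform distance from an empirical distribution function to the distributions with at most $N$ modes. The main theorem of \cite{gfg2018} states that $\sqrt{n}D_N(F_n)\to_p 0$ when the sampled distribution has $N$ modes and meets certain derivative conditions. We give a short, self-contained proof. On a fixed grid, the true density is perturbed by a function of itself until every cell carries its empirical mass. A small perturbation of this kind cannot create a mode.

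\medskip\noindent
The proof uses no Taylor expansions, convex minorants or weak convergence of processes. It also makes the derivative conditions unnecessary: for a continuous distribution with at most $N$ modes, the conclusion holds exactly when the density is not a positive constant on any interval.
\end{abstract}

\section{Introduction}\label{section:introduction}

This paper gives an elementary proof of the main theorem of \cite{gfg2018}. In support of their clustering algorithm SCAMP, Greene, Finak and Gottardo extended the dip test of \cite{hh1985} from one mode to $N$ modes. Their statistic is
\[
  D_N(F_n)=\inf_{G\in\mathcal{U}_N}\ \sup_x|F_n(x)-G(x)|\ ,
\]
where $F_n$ is the empirical distribution function (df) of $n$ independent draws from $F$, and $\mathcal{U}_N$ is the class of dfs with at most $N$ modes. Their Theorem 2 says that
\begin{align}
  \sqrt{n}\,D_N(F_n)\to_p 0 \label{eq:goal}
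\end{align}
for suitably regular $F\in\mathcal{U}_N$. Samples from the Uniform distribution have dips of order $n^{-1/2}$, so this theorem is what supports calibrating the test against the Uniform. We first describe three existing approaches to statements like \eqref{eq:goal}, and then compare ours with them.

The proof of \cite{gfg2018} follows Theorem 5 of \cite{hh1985}. An analysis of six cases, using Taylor expansions at the modes and antimodes, bounds the ratio
\[
  \frac{[F(x_2)-F(x_1)]^k}{|F(x_1)+F(x_2)-2F((x_1+x_2)/2)|}\ .
\]
The probabilistic half of the proof is then taken from Hartigan and Hartigan. It controls the linear segments of the convex minorants and concave majorants of $F_n$.

A second approach was developed for concave $F$ by \cite{kw1976}; see \cite{bw2007} for a modern account and \cite{fang2019} for unbounded supports. One interpolates $F_n$ linearly on a grid of quantiles and shows that the interpolant is concave with high probability. Linear interpolation is biased, so the grid must be refined as $n$ grows. This calls for exponential inequalities and for bounds on the curvature of $F$, and in return it gives a rate. \cite{ch1998} develop a version of the Kiefer--Wolfowitz result for the dip.

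The third approach studies the least concave majorant as an operator. \cite{bm2015} and \cite{bf2017} prove that it is Hadamard directionally differentiable, and that its derivative at a strictly concave function is the identity. Donsker's theorem and the functional delta method then place $F_n$ within $o_p(n^{-1/2})$ of its majorant; see Lemma 3.1 of \cite{fang2019}, and \cite{carolan2002} for earlier work. Thus it is already known, for monotone densities, that strict monotonicity can replace derivative conditions. Adapting that result to each of the $2N$ monotone stretches of the density is the shortest route to \eqref{eq:goal} that we know from the literature. The difficulty then sits in the differentiability theorem.

Our proof is closest to the second approach. We take from Kiefer and Wolfowitz the plan of exhibiting one df that has the right shape and agrees with $F_n$ on a grid. We depart from them by interpolating the error $F_n-F$, with increments whose densities are functions of the true density $f$. The interpolant then has no bias, so the grid can stay fixed. On a fixed grid, the law of large numbers is enough to show that the shape is right. Perturbations of the form $f+t\phi(f)$ are not our invention: in isotonic regression they express the orthogonality of the residuals to functions of the fit [\cite{rwd1988}]. We have not seen them used to bound the dip.

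\subsection{Outline of Paper}

Section \ref{section:shallow} explains the construction and states the results. Section \ref{section:examples} gives examples that fall outside the original hypotheses, and section \ref{section:conclusion} concludes. The whole proof of the main theorem is in appendix \ref{section:proofs}. Two complements, which that proof does not use, are proved in appendix \ref{section:complements}.

\subsection{Summary of Contributions}

Our proof of \eqref{eq:goal} is:
\begin{itemize}
  \item \textbf{Direct.} A single formula gives a member of $\mathcal{U}_N$ close to $F_n$. Modes, antimodes and tails need no separate treatment.
  \item \textbf{Self-contained.} Its probabilistic inputs are the weak law of large numbers, Doob's maximal inequality and the fourth moment of the binomial distribution. It uses no result about dips or majorants.
  \item \textbf{Sharp.} It covers every $N\geq1$ and every continuous $F\in\mathcal{U}_N$ for which \eqref{eq:goal} is true.
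\end{itemize}

\section{Shallow Dipping}\label{section:shallow}

We describe the idea informally before fixing notation. Cut the line into finitely many cells of small probability, with cuts at all the modes and antimodes. The sample gives each cell slightly more or less mass than $F$ does. If we correct $F$ by these amounts, the result agrees with $F_n$ at every cut. What remains is the fluctuation of $F_n-F$ inside a cell, which is a small multiple of $n^{-1/2}$.

The one obstacle is that the correction must not create new modes. Adding a constant to the density on each cell will not do, since the jumps at the cuts may point the wrong way. Instead we relabel the \textit{heights} of the density. On a stretch where $f$ is monotone, we replace $f$ by $\Psi(f)$ for a non-decreasing $\Psi$, which keeps it monotone. If $f$ is strictly monotone, different cells occupy different ranges of heights. We can therefore adjust the mass of each cell separately, by bending $\Psi$ slightly over that cell's range.

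The first two definitions are those of \cite{gfg2018}.

\begin{defn}[The class $\mathcal{U}_N$]
A df $F$ belongs to $\mathcal{U}_N$ if there are real numbers
\[
  m_1\leq c_1\leq m_2\leq\ldots\leq c_{N-1}\leq m_N
\]
such that $F$ is convex on $(-\infty,m_1]$ and on each $[c_{j-1},m_j]$, and concave on each $[m_j,c_j]$ and on $[m_N,\infty)$.
\end{defn}

We call these $2N-1$ numbers \textit{turning points}. The open intervals into which they divide the line are the \textit{pieces} of $F$.

\begin{defn}[$N$-dip]
Write $\rho(F,G)\equiv\sup_x|F(x)-G(x)|$. The $N$-dip of a df $F$ is $D_N(F)\equiv\inf_{G\in\mathcal{U}_N}\rho(F,G)$.
\end{defn}

The next notion replaces all of the derivative conditions.

\begin{defn}[Uniform part]
A uniform part of $F$ is an interval of positive length on which $F$ is affine with positive slope.
\end{defn}

A \textit{grid} is a finite sequence $-\infty=a_0<a_1<\ldots<a_r=\infty$. Its \textit{cells} are the intervals $J_i\equiv(a_{i-1},a_i)$. For continuous $F$, their masses are $p_i\equiv F(a_i)-F(a_{i-1})$. The first lemma says that small amounts of mass can be moved freely among the cells without leaving $\mathcal{U}_N$.

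\begin{lem}\label{lem:move}
Let $F\in\mathcal{U}_N$ be continuous with no uniform part, and fix a grid containing its turning points. There are a number $\eta>0$ and dfs $H_1,\ldots,H_r$, with $H_i$ concentrated on $J_i$, such that
\[
  F+\sum_{i=1}^r s_iH_i\in\mathcal{U}_N
\]
whenever $\sum_i s_i=0$, $\sum_i|s_i|\leq\eta$, and $s_i=0$ for every cell with $p_i=0$.
\end{lem}

The second lemma is a standard bound on the fluctuation inside the cells; its short proof is included. Put $R_n\equiv F_n-F$, with $R_n(\pm\infty)=0$, and
\[
  \omega_n\equiv\max_{1\leq i\leq r}\ \sup_{a_{i-1}\leq x\leq a_i}|R_n(x)-R_n(a_{i-1})|\ .
\]

\begin{lem}\label{lem:osc}
Let $F$ be continuous, and suppose $p_i\leq\delta\leq1/2$ for all $i$. Then for every $\epsilon>0$,
\[
  P\left(\sqrt{n}\,\omega_n>\epsilon\right)\leq\frac{16}{\epsilon^4}\left(3\delta+\frac1n\right)\ .
\]
\end{lem}

Taking $s_i$ to be the empirical mass of $J_i$ minus its true mass gives the main result.

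\begin{thm}\label{thm:main}
Let $N\geq1$, and let $F\in\mathcal{U}_N$ be continuous with no uniform part. Then $\sqrt{n}D_N(F_n)\to_p0$.
\end{thm}

The original theorem is a special case.

\begin{cor}[Theorem 2 of Greene, Finak and Gottardo]\label{cor:gfg}
Let $N>2$, and let $F\in\mathcal{U}_N$ have distinct turning points, at which $F^{(k)}$ is non-zero for some $k\geq2$. Suppose that for every $\epsilon>0$,
\[
  \inf\left|\frac{d}{dx}\log F'(x)\right|>0\ ,
\]
where the infimum is over all $x$ farther than $\epsilon$ from every turning point. Then $\sqrt{n}D_N(F_n)\to_p0$.
\end{cor}

The displayed hypothesis combines the four conditions in the original statement, which concern the two tails, the rising pieces and the falling pieces. In the last of them, the printed endpoint $c_{j+1}$ is to be read as $c_j$.

We close the section with two complements. The first shows that uniform parts must be excluded from Theorem \ref{thm:main}.

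\begin{prop}\label{prop:converse}
If $F$ has a uniform part, then $\liminf_n P\left(\sqrt{n}D_N(F_n)\geq1\right)>0$ for every $N\geq1$.
\end{prop}

The second is the limit law under the Uniform, Theorem 1 of \cite{gfg2018}, which also follows by perturbing the true df. Its statement requires a dip for functions that are not dfs. Let $\mathcal{W}_N$ consist of the real functions on $[0,1]$ that, for some
\[
  0=c_0\leq m_1\leq c_1\leq\ldots\leq m_N\leq c_N=1\ ,
\]
are convex on each $[c_{j-1},m_j]$ and concave on each $[m_j,c_j]$. With $\|\cdot\|$ the supremum norm on $[0,1]$, set $d_N(z)\equiv\inf_{w\in\mathcal{W}_N}\|z-w\|$.

\begin{prop}\label{prop:uniform}
Let $F$ be the Uniform df on $(0,1)$, and let $B$ be a Brownian bridge. Then $\sqrt{n}D_N(F_n)\to_d d_N(B)$ for every $N\geq1$.
\end{prop}

We read the quantity $D_N(B)$ of \cite{gfg2018} as $d_N(B)$. Their auxiliary class $\mathcal{V}_N$ is printed with a monotonicity requirement, which has to be dropped. Otherwise their scaling identity $D_N(\alpha z+\beta I)=\alpha D_N(z)$, with $I$ the Uniform df, fails at $z=-I$ and $\alpha=\beta=1$.

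\section{Examples}\label{section:examples}

\subsection{Heavy Tails}

Consider a finite mixture of shifted and scaled $t$ distributions with $5$ degrees of freedom. Its density $f$ is a non-constant rational function. It therefore has finitely many modes, say $N$, and no uniform part, so Theorem \ref{thm:main} applies. The hypothesis of Corollary \ref{cor:gfg} fails, because $(\log f)'$ tends to zero in both tails.

\subsection{Irregular Densities}

Theorem \ref{thm:main} allows a cusp or a pole at a mode, as in the densities proportional to $e^{-|x|}$ and $|x|^{-1/2}e^{-|x|}$. It also allows jumps in the density, gaps in the support, and shoulders at which $f'$ vanishes without changing sign.

\section{Concluding Discussion}\label{section:conclusion}

The $N$-dip is an infimum, so one well-chosen df is enough to bound it. Minorants and majorants have the right shape automatically, but it takes work to show that they are close to $F_n$. The df used here is close to $F_n$ by construction, and it has the right shape because a composition of monotone functions is monotone.

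The argument gives no rate beyond $o_p(n^{-1/2})$, since it makes no attempt to track how $\eta$ shrinks as the grid is refined. Sharper orders, such as those of \cite{kw1976} and \cite{ch1998}, rest on quantitative assumptions about the density.

\appendix

\section{Appendix}

\subsection{Proofs}\label{section:proofs}

\textbf{Proof of Lemma \ref{lem:move}}

\begin{proof}
Since $F$ is continuous and piecewise convex or concave, its right derivative $f\geq0$ is a density for $F$, and $f$ is finite and monotone on each piece. Every cell lies in one piece. If $p_i=0$ the choice of $H_i$ is irrelevant, so we consider only indices with $p_i>0$.

Because $p_i>0$ and $f$ is monotone on $J_i$, there are $u_i<v_i$ in $J_i$ with $f>0$ on $[u_i,v_i]$. As $F$ has no uniform part, $f$ is strictly monotone on $[u_i,v_i]$. Let $0<\alpha_i<\beta_i$ be its values at the two endpoints, and define the tent function
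\[
  \phi_i(y)\equiv\max\{0,\ \min(y-\alpha_i,\ \beta_i-y)\}\ .
\]
It is $1$-Lipschitz and $\phi_i(0)=0$. Let $h_i\equiv\phi_i(f)$ on the piece containing $J_i$, and $h_i\equiv0$ off that piece. By monotonicity of $f$, the bounded function $h_i$ is positive on $(u_i,v_i)$ and zero elsewhere. Hence $b_i\equiv\int h_i$ is positive and finite. Let $H_i$ be the df with density $h_i/b_i$, and put $\eta\equiv\min_i b_i$.

Given $s_i$ as in the statement, $G\equiv F+\sum_i s_iH_i$ is the integral of $g\equiv f+\sum_i(s_i/b_i)h_i$. On a piece $Q$,
\[
  g=\Psi(f)\ ,\qquad\text{where}\qquad \Psi(y)\equiv y+\sum_{J_i\subset Q}\frac{s_i}{b_i}\,\phi_i(y)\ .
\]
The sum has Lipschitz constant at most $\sum_i|s_i|/\eta\leq1$. So $\Psi$ is non-decreasing, and $\Psi(0)=0$. On every piece, then, $g$ is non-negative and monotone in the same direction as $f$. Also $\int g=1+\sum_i s_i=1$. Thus $G$ is a continuous df in $\mathcal{U}_N$, with the same turning points as $F$.
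\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:osc}}

\begin{proof}
We use the classical martingale of the empirical process [\cite{sw1986}]. Write the sample as $F^{-1}(U_1),\ldots,F^{-1}(U_n)$, with the $U_j$ independent and Uniform on $(0,1)$. Fix $i$. For $0\leq u\leq p_i$, let $K(u)$ count the $U_j$ in $(F(a_{i-1}),F(a_{i-1})+u]$. For $a_{i-1}\leq x\leq a_i$ and $u=F(x)-F(a_{i-1})$,
\[
  n\,[R_n(x)-R_n(a_{i-1})]=K(u)-nu\ .
\]
Let $u\leq v\leq p_i$. Given $K$ up to time $u$, each of the $n-K(u)$ uncounted points is still uncounted at time $v$ with probability $(1-v)/(1-u)$. Therefore
\[
  M(u)\equiv n-\frac{n-K(u)}{1-u}=\frac{K(u)-nu}{1-u}
\]
is a right-continuous martingale, and Doob's inequality gives $P(\sup_u|M(u)|>\lambda)\leq E[M(p_i)^4]/\lambda^4$ for $\lambda>0$. A Binomial$(n,p)$ variable has fourth central moment $3n^2p^2q^2+npq(1-6pq)\leq3n^2p^2+np$, where $q=1-p$. Since $|K(u)-nu|\leq|M(u)|$,
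\[
  P\left(\sup_u|K(u)-nu|>\epsilon\sqrt{n}\right)
  \leq\frac{3n^2p_i^2+np_i}{(1-p_i)^4\,\epsilon^4n^2}
  \leq\frac{16\,p_i}{\epsilon^4}\left(3\delta+\frac1n\right)\ .
\]
Now sum over $i$ and use $\sum_i p_i=1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix $\epsilon>0$ and $0<\delta\leq1/2$. Since $F$ is continuous, there is a grid that contains the turning points and has all $p_i\leq\delta$. Take $\eta$ and $H_1,\ldots,H_r$ from Lemma \ref{lem:move}; none of these depends on $n$. Define
\[
  \Delta_i\equiv R_n(a_i)-R_n(a_{i-1})\ ,\qquad G_n\equiv F+\sum_{i=1}^r\Delta_iH_i\ .
\]
The $\Delta_i$ sum to zero, vanish almost surely when $p_i=0$, and tend to zero in probability by the law of large numbers. By Lemma \ref{lem:move}, $G_n\in\mathcal{U}_N$ with probability tending to one.

For $a_{i-1}\leq x\leq a_i$, we have $H_l(x)=1$ if $l<i$ and $H_l(x)=0$ if $l>i$. The sum defining $G_n$ telescopes, and
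\[
  |F_n(x)-G_n(x)|=|R_n(x)-R_n(a_{i-1})-\Delta_iH_i(x)|\leq2\omega_n\ .
\]
So $D_N(F_n)\leq2\omega_n$ whenever $G_n\in\mathcal{U}_N$. Lemma \ref{lem:osc} now gives
\[
  \limsup_{n\to\infty}P\left(\sqrt{n}D_N(F_n)>2\epsilon\right)\leq\frac{48\,\delta}{\epsilon^4}\ .
\]
The left side does not depend on $\delta$, so it is zero.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:gfg}}

\begin{proof}
The hypotheses make $F$ differentiable everywhere, hence continuous. A uniform part would have an interior point that is not a turning point. There $(\log F')'=0$, which is excluded. So Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Proofs of the Complements}\label{section:complements}

\textbf{Proof of Proposition \ref{prop:converse}}

\begin{proof}
In the interior of a uniform part, choose $2N$ disjoint closed intervals of positive length. In the $j$th, take equally spaced points $x_0<x_1<x_2<x_3$, and set
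\[
  S_j(G)\equiv G(x_0)-2G(x_1)+G(x_2)\ ,\qquad T_j(G)\equiv G(x_1)-2G(x_2)+G(x_3)\ .
\]
Both vanish at $G=F$. At the $8N$ chosen points, $F$ takes distinct values in $(0,1)$. By the central limit theorem, the values of $\sqrt{n}R_n$ at these points converge in law to a Gaussian vector with full support. The event
\[
  A_n\equiv\left\{\sqrt{n}S_j(F_n)>4\text{ and }\sqrt{n}T_j(F_n)<-4\text{ for all }j\right\}
\]
says that these values lie in a fixed non-empty open set. Hence $\liminf_nP(A_n)>0$.

On $A_n$, any $G$ with $\rho(F_n,G)\leq n^{-1/2}$ has $S_j(G)>0>T_j(G)$ for all $j$. Such a $G$ is neither convex nor concave on any of the $2N$ intervals. It cannot belong to $\mathcal{U}_N$, since $2N-1$ turning points must miss one of the intervals. Thus $\sqrt{n}D_N(F_n)\geq1$ on $A_n$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:uniform}}

\begin{proof}
Put $Z_n(x)\equiv\sqrt{n}(F_n(x)-x)$ on $[0,1]$. We use Donsker's theorem in its almost sure form: Uniform samples of each size $n$ and a Brownian bridge $B$ can be realized on one probability space so that $\|Z_n-B\|\to0$ almost surely [\cite{sw1986}, chapter 3]. Fix an outcome for which this holds, $B$ is continuous, and all observations lie in $(0,1)$.

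If $G\in\mathcal{U}_N$, then $\sqrt{n}(G(x)-x)$ restricted to $[0,1]$ lies in $\mathcal{W}_N$, as we see by moving each turning point to the nearest point of $[0,1]$. Since $d_N$ is $1$-Lipschitz,
\[
  \sqrt{n}D_N(F_n)\geq d_N(Z_n)\to d_N(B)\ .
\]

For the upper bound, take $w\in\mathcal{W}_N$. Let $L$ denote linear interpolation on a finite subset of $[0,1]$ containing $0$, $1$ and the turning points of $w$. Then $Lw\in\mathcal{W}_N$, and for large $n$ the polygonal function $x+Lw(x)/\sqrt{n}$ has only positive slopes. Extend its first and last segments to the whole line, and let $s<t$ be the points where it equals $0$ and $1$. Truncating its values to $[0,1]$ gives a df $G$. This df is in $\mathcal{U}_N$, with the turning points of $w$ moved to the nearest points of $[s,t]$.

Truncation does not increase the distance to $F_n$. Outside $[0,1]$, the error $|F_n-G|$ is at most its value at the nearer endpoint. Hence $\sqrt{n}\rho(F_n,G)\leq\|Z_n-Lw\|$. Since $L$ does not increase the supremum norm,
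\[
  \limsup_{n\to\infty}\sqrt{n}D_N(F_n)\leq\|B-Lw\|\leq\|B-LB\|+\|B-w\|\ .
\]
Refining the interpolation set sends $\|B-LB\|$ to zero. Taking the infimum over $w$ finishes the proof.
\end{proof}

\end{document}
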